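# Optimal Pure Dynamic Programs for the Pickup and Delivery Traveling Salesman Problem with LIFO Loading Have Size $2^{n+\Theta(\log^2 n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cordeau, Iori, Laporte and Salazar González observed that the *Pickup and Delivery Traveling Salesman Problem with LIFO Loading* (TSPPDL) reduces to an asymmetric TSP on its $n$ requests when the route passes from a pickup to a delivery only once. That case can therefore be solved with $O(n^22^n)$ additions and minima. We determine how far this bound extends for pure dynamic programs, that is, $(\min,+)$ circuits. If at most $p$ pickup-to-delivery arcs are allowed, then $2^nn^{O(1)}$ operations suffice for $p\le(\log n)^{1/3}$, whereas the optimal number is $2^nn^{\Theta(\log p)}$ for $(\log n)^{19}\le p\le n$. For the unrestricted uncapacitated problem it is thus $2^{n+\Theta(\log^2n)}$. The lower bound uses no complexity assumption and holds for asymmetric costs satisfying the triangle inequality.

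Keywords: traveling salesman problem, pickup and delivery, LIFO, dynamic programming, lower bounds.

## 1 Introduction

The TSPPDL asks for a cheapest route on which one vehicle carries each of $n$ loads from its origin to its destination. The loads are kept in a stack, so only the most recently collected load on board can be delivered.

Cordeau et al. [5] classified routes by their number of *PD arcs*, which lead from a pickup to a delivery. A route with one PD arc is a palindrome, and a route with $n$ PD arcs serves the requests one at a time. Both cases reduce to the *Asymmetric TSP* (ATSP) with one node per request. The recursion of Bellman [1] and Held and Karp [7] then solves them in $O(n^22^n)$ operations. Between these extremes, routes consist of nested palindromes.

We ask whether nesting makes the problem harder for *pure dynamic programs*, which perform a fixed sequence of additions and minima. We prove that it does, by a factor $n^{\Theta(\log n)}$. We also show that the factor ceases to be polynomial at a polylogarithmic number of PD arcs.

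Exact methods for the TSPPDL include the branch-and-bound algorithm of Carrabs et al. [3] and the branch-and-cut algorithm of [5]. Cherkesly et al. [4] use dynamic programming to price LIFO routes with time windows. The obvious recursion splits a set of requests in two and takes $3^nn^{O(1)}$ operations. For polynomially bounded integer costs, fast subset convolution [2] reduces this to $2^nn^{O(1)}$, but it uses subtraction. For arbitrary costs, Fuchs et al. [6] lowered the analogous base for Steiner trees from 3 to $2+\varepsilon$ by cutting the tree into pieces. Mai [13] recently reached base two for capacitated vehicle routing.

Lower bounds for pure dynamic programs are surveyed by Jukna [10]. Jerrum and Snir [9] proved that the ATSP needs $\Omega(n^22^n)$ operations, and we know of no stronger bound for the TSPPDL. Kluk and Nederlof [11] obtained bounds for the TSP in terms of pathwidth, using work of Raz and Spieker [14] on the cost of excluding subtours.

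A second line of work concerns monotone branching programs, which are a restricted kind of circuit. Hrubeš and Yehudayoff [8] proved superpolynomial bounds for them from the fact that vertex sets of certain sizes in a complete tree have a logarithmic boundary. Komarath et al. [12] related such bounds to pathwidth. We borrow the idea of [8] in Section 5.2.4. These results do not apply to unrestricted circuits, and their bounds are far smaller than $2^n$. Our main contribution is a family of routes for which the cost of remembering a boundary *multiplies* the cost of remembering a subset.

Section 2 defines the model and states the result. Section 3 proves the upper bounds. Section 4 develops the counting tools that Section 5 uses for the lower bound, and Section 6 concludes.

## 2 Problem Description

We use the notation of [5]. The complete directed graph $G=(N,A)$ has depots $0$ and $2n+1$, pickups $P=\{1,\dots,n\}$, deliveries $D=\{n+1,\dots,2n\}$ and arc costs $c_{uv}$. Request $i$ has pickup $i$ and delivery $n+i$. The vehicle is uncapacitated. We write $\log$ for the logarithm to base 2.

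### 2.1 The structure of routes

A sequence of nodes is *nested* if it is empty or has the form $j,\sigma,n+j,\sigma'$, where $j\in P$ and $\sigma,\sigma'$ are nested. A *route* is a path $0,\sigma,2n+1$ in which $\sigma$ is nested and contains every request once. We identify a route with its arc set.

Routes correspond bijectively to ordered forests labeled by $P$ (see Tu et al. [16]). The parent of a request is the load directly beneath it in the stack. Siblings are ordered by pickup time, and the roots count as siblings. The route is the depth-first traversal of the forest, and its PD arcs correspond to the leaves.

We call the unlabeled forest the *shape* of the route, and its vertices *positions*. There are $n!$ routes of each shape. A *chain* is a sequence of positions, each of which after the first is the only child of the previous one.

### 2.2 The number of operations

A *pure dynamic program* is an acyclic circuit whose inputs are arc costs or real constants. Every other gate takes the minimum or the sum of two predecessors. The *size* is the number of gates.

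Let $\tau(n,p)$ be the least size of a program that outputs the minimum cost of a route with at most $p$ PD arcs, for all nonnegative costs satisfying the triangle inequality. Costs need not be symmetric.

**Theorem 1.** For all sufficiently large $n$:

a) $\tau(n,p)\le 2^n\,n^{2\log p+O(1)}$ if $1\le p\le n$;

b) $\tau(n,p)\le 2^n\,n^{O(1)}$ if $1\le p\le(\log n)^{1/3}$;

c) $\tau(n,p)\ge 2^n\,n^{(\log p)/1100}$ if $(\log n)^{19}\le p\le n$.

The implied constants are absolute, and the programs in a) and b) are correct for all real costs.

The TSPPDL is the case $p=n$, so its optimal size is $2^{n+\Theta(\log^2 n)}$.

## 3 Dynamic Programming Formulations

We build a route by filling *gaps*. A gap $(u,v)$ stands for a nested sequence still to be placed between nodes $u$ and $v$. A state $(S,\Gamma,b)$ consists of the set $S$ of unplaced requests, the set $\Gamma$ of open gaps, and the number $b\ge0$ of PD arcs still allowed. There are two moves on a gap $(u,v)\in\Gamma$:

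1. *Close* it at cost $c_{uv}$. If $u\in P$, decrease $b$ by one.
2. *Insert* $j\in S$ at cost $c_{uj}$. Remove $j$ from $S$ and replace the gap by $(j,n+j)$ and $(n+j,v)$.

Every sequence of moves from $(P,\{(0,2n+1)\},p)$ to a state $(\emptyset,\emptyset,b)$ builds a route with at most $p$ PD arcs and pays its cost. The states form an acyclic network, so a shortest path can be computed with a constant number of gates per move. We may discard states as long as every such route can still be built.

**Proposition 1.** Every route with at most $p$ PD arcs can be built with at most $k=\lfloor\log p\rfloor+2$ gaps open at any time. Consequently, Theorem 1a) holds.

**Proof.** The argument is the one familiar from register allocation [15]. We show by induction on length that a nonempty nested sequence $j,\sigma,n+j,\sigma'$ with $h$ PD arcs needs at most $\lfloor\log h\rfloor+2$ open gaps.

Insert $j$, which leaves two gaps. If $\sigma$ or $\sigma'$ is empty, close its gap and continue with the other. Otherwise, first complete the sequence with fewer PD arcs. It has at most $h/2$ of them, so at most $1+\lfloor\log(h/2)\rfloor+2$ gaps are open. Then complete the other.

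There are $(2n+1)(n+1)$ possible gaps. The number of states with $|\Gamma|\le k$ is therefore at most
$$2^n(p+1)\bigl(2(n+1)^2\bigr)^k=2^nn^{2\log p+O(1)},$$
and each has at most $k(n+1)$ moves. □

Nearly all sets $S$ have size close to $n/2$. When $p$ is small, we can arrange to pass through these sizes while building a single chain.

**Proposition 2.** Theorem 1b) holds.

**Proof.** A forest with at most $p$ leaves is partitioned into fewer than $2p$ maximal chains. Let $d=\lfloor n/(100p^2)\rfloor$. Divide each maximal chain, from the top, into *blocks* of $d$ positions and a shorter remainder.

Let $K=\lceil(n/d)\ln(2n/d)\rceil=O(p^2\log 2p)$. For a given route, $K$ independent uniform requests meet every block with probability at least $1/2$. There are fewer than $2^{n^2}$ routes. By the union bound, there is a family $\mathcal L$ of at most $n^2$ sets of size at most $K$ such that, for each route with at most $p$ PD arcs, some member meets every block.

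Given the route and this member, *mark* one of its requests in each block. On a longest chain, keep only the first and last marks. Let $L$ be the set of marks, and let $\varphi(j)\in L\cup\{0\}$ be the nearest marked proper ancestor of $j$, with value $0$ if there is none. *Piece* $a$ consists of the unmarked requests $j$ with $\varphi(j)=a$.

The piece between the two marks of the longest chain is a chain with at least $n/(2p)-3d\ge0.47n/p$ requests. Call it *long*. Every other piece meets each maximal chain in fewer than $2d$ positions, and so has at most $4pd\le0.04n/p$ requests.

Starting from $S=P\setminus L$, place short pieces as long as this leaves $|S|>n/2+0.1n/p$. Then place the long piece, and finally the remaining pieces. The bounds on the piece sizes show that
$$\bigl||S|-n/2\bigr|\le 0.1n/p \tag{1}$$
holds only while the long piece is being placed.

The program takes a minimum over all subsets $L$ of members of $\mathcal L$, all acyclic maps $\varphi:L\to L\cup\{0\}$, and all orders of the pieces. There are $n^22^{O(K\log K)}=n^{O(1)}$ choices. For each choice it builds the pieces in order. Piece $a$ starts from the gap $(a,n+a)$, or from $(0,2n+1)$ if $a=0$.

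Each mark $j$ with $\varphi(j)=a$ must be inserted exactly once during piece $a$. Its gap $(j,n+j)$ is then dropped from $\Gamma$, since piece $j$ fills it. Recording the current piece and the inserted marks multiplies the number of states by $2^{O(K)}$. Because $\varphi$ is acyclic, every outcome is a route.

The proof of Proposition 1, with marks treated as leaves, shows that each piece needs at most $k$ gaps. The long piece needs two. We therefore allow two gaps when (1) holds and $k$ gaps otherwise. By Hoeffding's inequality, at most $2^{n+1}e^{-n/(50p^2)}$ sets violate (1), which absorbs the factor $n^{O(k)}$. □

## 4 Counting Tools

### 4.1 Known properties of pure dynamic programs

The *ports* are the entries of the nodes other than $0$ and the exits of the nodes other than $2n+1$. Arc $(u,v)$ uses the exit of $u$ and the entry of $v$. A route uses every port exactly once.

Given a coloring of the ports, a route is *consistent* if the two ports of each of its arcs have the same color. The *color of request* $i$ is that of the entry of pickup $i$. Let $m_\chi$ be the number of requests of color $\chi$.

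A *rectangle* is a pair $(\mathcal A,\mathcal B)$ of nonempty families of arc sets such that any $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ are disjoint and have a route as their union. These unions are the *routes of the rectangle*. All members of $\mathcal A$ use the same ports, namely those missed by any fixed $\beta$. Give these ports color 1 and the others color 0. Every route of the rectangle is then consistent.

The rectangle is *balanced* if $|m_1-n/2|\le\sqrt n$. A coloring with three colors is *spread* if all three numbers $m_\chi$ are less than $n/2-\sqrt n$. The following is a version of the standard decomposition of [9, 10].

**Proposition 3.** For large $n$, the routes with at most $p$ PD arcs are covered by at most $\tau(n,p)$ families. Each family consists either of the routes of a balanced rectangle or of the routes consistent with a spread coloring.

**Proof.** Take an optimal program and associate a finite set of integer vectors with each gate. An arc cost gives the unit vector of that arc, a constant gives the zero vector, a minimum gives a union, and an addition gives a Minkowski sum. If $X$ is the set at the output, the program computes $\min_{x\in X}(cx+\kappa_x)$ for some constants $\kappa_x$.

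Let $R$ be the set of incidence vectors of routes with at most $p$ PD arcs. Positive multiples of any $c\in[1,2]^A$ satisfy the triangle inequality. Letting the multiplier tend to infinity gives $\min_Xcx=\min_Rcx$ for all such $c$.

Taking $c=\frac32\mathbf 1$ shows that the least coordinate sum in $X$ is $2n+1$. Let $X^*$ contain the vectors attaining it. Small perturbations of this $c$ show that $X^*$ and $R$ have the same minimum in every direction, and hence the same convex hull. The integer points of a 0/1 polytope are its vertices, so $X^*=R$.

Whenever the predecessors of a minimum gate have different least coordinate sums, replace the gate by the predecessor with the smaller one. Delete gates that no longer lead to the output. The output set is now exactly $R$.

For a remaining gate $g$ with set $\mathcal A_g$, let $\mathcal B_g$ contain all nonnegative integer vectors $\beta$ with $\mathcal A_g+\beta\subseteq R$. This set is nonempty because $g$ leads to the output. Thus $(\mathcal A_g,\mathcal B_g)$ is a rectangle. Its number $m(g)$ of requests of color 1 is at most 1 at an input and equals $n$ at the output. It is preserved by minima and is additive at additions.

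Given a route, trace its production back from the output, moving to a contributing predecessor with $m\ge n/2-\sqrt n$ for as long as one exists. The route belongs to the rectangle of each gate visited. We stop at an addition $g$ whose two predecessors both have $m<n/2-\sqrt n$.

If $m(g)\le n/2+\sqrt n$, the rectangle of $g$ is balanced. Otherwise, use one color for the ports of each predecessor and a third for the remaining ports. This coloring depends only on $g$, it is spread, and the route is consistent with it. □

### 4.2 A sampling procedure

Fix a shape $T$ and a coloring of the ports. The node visited just before the pickup at a position is the delivery of its previous sibling, if there is one. Otherwise it is the pickup of its parent, or depot $0$ for the first root.

Order the positions so that each follows its parent and its previous sibling, and fill them as follows:

1. Find the node preceding the pickup at the current position, and let $\chi$ be the color of its exit.
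2. Place there a uniformly random unused request of color $\chi$. Stop if none remains.

For a set $E$ of consistent routes of shape $T$, let $\mu(E)$ be the probability that the procedure ends with a route in $E$.

**Proposition 4.** We have $|E|=\mu(E)\prod_\chi m_\chi!$.

**Proof.** While the procedure follows a consistent route, the next request of that route has the required color. The successive draws of color $\chi$ have $m_\chi,m_\chi-1,\dots,1$ possible outcomes. Each consistent route of shape $T$ thus has probability $1/\prod_\chi m_\chi!$. □

Since $\mu(E)\le1$, a balanced rectangle contains at most a fraction $1/\binom n{m_1}$ of the routes of any shape. This accounts for the factor $2^n$. We next construct a shape for which $\mu(E)$ is small in every balanced rectangle.

## 5 The Lower Bound

Throughout this section, $n$ is sufficiently large and $(\log n)^{19}\le p\le n$.

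### 5.1 A difficult shape

Let $q=3^r$ be the largest power of 3 with $q^6\le p$ and $q^{25}\le n$. Then $q>\frac13\min\{p^{1/6},n^{1/25}\}\ge\frac13p^{1/25}$, so
$$q\ge(\log n)^3,\qquad r\ge(\log p)/40. \tag{2}$$

The forest $T$ has $q$ trees. From the top down, each consists of:

a) a chain of $q^3\ell$ positions, called its *stem*;

b) a complete ternary tree of height $5r$, called its *crown*, whose root is the only child of the last stem position;

c) a chain of $\ell$ positions, called a *tail*, below each of the $q^5$ bottom positions of the crown.

The crowns have $Z\le\frac32q^6$ positions in total. Set $\ell=\lfloor(n-Z)/(q^6+q^4)\rfloor$, and lengthen the first stem by fewer than $q^6+q^4$ positions so that $T$ has exactly $n$. There are $q^6\le p$ leaves, and
$$\frac n{2q^6}\le\ell\le\frac n{q^6},\qquad n-q^6\ell\le2q^4\ell\le\frac n{10}. \tag{3}$$

Informally, half of this forest can be separated from the rest only by cutting the crowns $\Omega(r)$ times or by cutting very many tails. We will show that a rectangle allowing very many cuts in the tails also tends to cut the stems. There it must either exclude many subtours or lose its balance.

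### 5.2 Bounds for a balanced rectangle

Fix a balanced rectangle $(\mathcal A,\mathcal B)$, and let $E$ be the set of its routes of shape $T$.

Request $i$ is a *switch* if the exit of its pickup has a color different from that of $i$. It is *skew* if the exit of its delivery has a color different from that of $i$. Let $W_\chi$ be the set of switches of color $\chi$.

Give each position the color of its request. Two rules hold both in consistent routes and during sampling:

- A first child differs in color from its parent exactly when the parent is a switch.
- A later child differs in color from its previous sibling exactly when that sibling is skew.

In particular, the switches along a chain alternate between $W_0$ and $W_1$.

We sample the stems one at a time, then the crowns one at a time, and finally the tails. By (3), each color has between $n/4$ and $n$ unused requests until the tails are reached. Hence, given any history, a stem or crown draw belongs to a prescribed set $W$ with probability at most $4|W|/n$.

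Set $C=2^{22}$. We distinguish four cases.

#### 5.2.1 Many skew requests

This case rests on the incompatible successor inequalities of [5]. If $i,i',j\in P$ and $i\ne i'$, no route contains both $(i,j)$ and $(n+j,n+i')$, because unloading $j$ exposes $i$.

**Proposition 5.** If at least $20q^6$ requests are skew, then $\mu(E)\le1/q!$.

**Proof.** The *type* of a request is the list of the colors of its four ports. Partition the consistent routes of shape $T$ into classes according to the type at each position. Permuting requests of equal type preserves consistency and the class.

At most $q+Z\le2q^6$ positions fail to be the only child of another position, and skew requests have eight possible types. In each class we can therefore fix a set $Y$ of $q$ only children having the same skew type and the same parity of depth. Their parents are distinct and lie outside $Y$. Permuting the requests on $Y$ divides the class into orbits of $q!$ routes.

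Suppose an orbit contains two routes $\alpha\cup\beta$ and $\alpha'\cup\beta'$ of $E$. Some skew request $j$ is then the only child of $i$ in the first and of $i'\ne i$ in the second. The first route contains $(i,j)$ and the second contains $(n+j,n+i')$. These arcs have different colors because $j$ is skew. Hence one of the routes $\alpha\cup\beta'$ and $\alpha'\cup\beta$ contains both, which is impossible.

Thus $E$ contains at most a fraction $1/q!$ of the consistent routes of shape $T$, and Proposition 4 gives the result. □

#### 5.2.2 Many switches of both colors

**Proposition 6.** If $|W_0|,|W_1|\ge16q^4$, then $\mu(E)\le2(2/3)^q$.

**Proof.** Let $H_1$ contain the pairs $(i,j)\in W_0\times W_1$ for which some $\alpha\in\mathcal A$ contains a path from $i$ to $j$. Let $H_0$ contain those for which some $\beta\in\mathcal B$ contains a path from $j$ to $i$. These sets are disjoint because no route contains a cycle. One of them, denoted $H$, has at most $|W_0||W_1|/2$ elements.

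The first stem has at least $n/(2q^3)$ positions. While at most $2q$ switches have been drawn on it, the next draw is a switch with probability at least $(16q^4-2q)/n\ge8q^4/n$. Compare with a binomial variable of mean at least $4q$. By the Chernoff bound, the stem receives at most $2q$ switches with probability at most $e^{-q/2}$.

Now condition on the set of positions of this stem that receive switches, and suppose there are at least $2q+1$. This fixes all colors on the stem, and all labelings of the stem fitting this pattern are equally likely. The switches therefore form independent uniform samples without replacement from $W_0$ and $W_1$.

In a route of $E$, the pickup path from a switch in $W_0$ to the next switch has color 1, so these two requests form a pair of $H_1$. Likewise, a switch in $W_1$ and the next switch give a pair of $H_0$. By alternation, there are $q$ disjoint pairs of positions that must all receive pairs of $H$.

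Reveal these pairs in turn. Each is uniform over at least $(|W_0|-q)(|W_1|-q)\ge\frac34|W_0||W_1|$ possibilities, and so belongs to $H$ with conditional probability at most $2/3$. Hence $\mu(E)\le e^{-q/2}+(2/3)^q\le2(2/3)^q$. □

#### 5.2.3 Many switches of one color

**Proposition 7.** Suppose that fewer than $20q^6$ requests are skew, that one of $W_0,W_1$ has fewer than $16q^4$ elements, and that the other has at least $Cq^4$. Then $\mu(E)\le2^{-q}$.

**Proof.** By symmetry, assume that $W_0$ is the smaller set. A stem *fails* if the exit of its last pickup has color 1. A crown *fails* if it receives a skew request or a member of $W_0$. We first show that each stem or crown fails with probability at most $2^{-10}$, given all draws preceding it.

Consider the last $\lambda=\lfloor2^{-17}n/q^4\rfloor$ positions of a stem. If the stem fails, then either one of them holds a member of $W_0$, or all of them hold requests of color 1 that are not switches. The first event has probability at most $64q^4\lambda/n\le2^{-11}$.

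By alternation, all stems together use at most $|W_0|+q\le17q^4$ members of $W_1$. The second event thus has probability at most
$$\exp\bigl(-\lambda(C-17)q^4/n\bigr)\le e^{-15}<2^{-11}.$$
A crown fails with probability at most $\frac32q^5\cdot4(20q^6+16q^4)/n$, which is below $2^{-10}$ because $q^{25}\le n$.

Suppose the procedure ends with a route, and let $f$ be the number of failures. In a tree with no failure, every tail starts with color 0. Such a tail contains a request of color 1 only if it contains a member of $W_0$. By (3),
$$\frac n2-\sqrt n\le m_1\le\frac n{10}+fq^5\ell+16q^4\ell\le\frac n{10}+\frac{fn}q+\frac{16n}{q^2}.$$
Hence $f\ge q/3$. A union bound over subsets of the $2q$ stems and crowns gives $\mu(E)\le2^{2q}2^{-10q/3}\le2^{-q}$. □

#### 5.2.4 Few switches

**Proposition 8.** If fewer than $20q^6$ requests are skew and $|W_0|,|W_1|<Cq^4$, then $\mu(E)\le n^{-r/26}$.

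**Proof.** Call a request *special* if it is a switch or is skew. We claim that every consistent route of shape $T$ has at least $r/13$ special requests in its crowns.

Measure heights in the crowns from their bottom positions. For $0\le t\le5r$, let $y_t$ be the number of crown positions of height $t$ and color 1. A tail has the color of the crown position above it throughout, unless a switch occupies that position or lies on the tail. Thus (3) gives
$$|m_1-y_0\ell|\le(2C+2)q^4\ell .$$
Balance gives $|m_1-q^6\ell/2|\le\sqrt n+q^4\ell\le2q^4\ell$. Since $8C+16\le3^{16}$, we obtain
$$|y_0-q^6/2|\le(2C+4)q^4\le\tfrac14\,3^{4r+16}. \tag{4}$$

For $t\ge1$, let $a_t$ count the crown positions of height $t$ that have a child of a different color. Then $|y_{t-1}-3y_t|\le3a_t$, and therefore
$$|y_0-3^jy_j|\le\sum_{t=1}^j3^ta_t\qquad(1\le j\le5r). \tag{5}$$
The integer $q^6/3^j$ is odd, so $|q^6/2-3^jy_j|\ge3^j/2$. Together with (4) and (5), this yields
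$$\sum_{t=1}^j3^{t-j}a_t\ge\frac14\qquad(4r+16\le j\le5r).$$
Adding these $r-15$ inequalities gives $\frac32\sum_ta_t\ge(r-15)/4$.

Every position counted by some $a_t$ holds a switch or has a skew child. A special request accounts for at most two such positions. The crowns thus contain at least $(r-15)/12$ special requests. This is at least $r/13$, because $r$ tends to infinity with $n$ by (2). The claim follows.

There are at most $20q^6+2Cq^4\le21q^6$ special requests. Each of the at most $2q^6$ crown draws is therefore special with conditional probability at most $84q^6/n$. With $s=\lceil r/13\rceil$, a union bound over sets of $s$ crown positions gives
$$\mu(E)\le\bigl(168\,q^{12}/n\bigr)^s\le\bigl(168\,n^{-13/25}\bigr)^s\le n^{-s/2}\le n^{-r/26}.\qquad\square$$

### 5.3 Proof of Theorem 1c)

Propositions 5–8 cover every balanced rectangle. Since $q\ge(\log n)^3$ and $r\le\log n$, each gives $\mu(E)\le n^{-r/26}$. Stirling's formula gives $\binom n{m_1}\ge2^n/n$ when $|m_1-n/2|\le\sqrt n$. By Proposition 4, the fraction of the routes of shape $T$ that belong to one balanced rectangle is therefore at most
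$$2^{-n}n^{1-r/26}. \tag{6}$$

Now take a spread coloring with request counts $m_0,m_1,m_2$. All three are below $n/2$, and the smallest lies between $2\sqrt n$ and $n/3$. The multinomial expansion of $(m_0+m_1+m_2)^n$ has at most $(n+1)^2$ terms, and the largest has exponents $m_0,m_1,m_2$. Hence
$$\frac{n!}{m_0!\,m_1!\,m_2!}\ge\frac1{(n+1)^2}\prod_\chi\Bigl(\frac n{m_\chi}\Bigr)^{m_\chi}\ge\frac{2^n(3/2)^{2\sqrt n}}{(n+1)^2}\ge2^{n+\sqrt n}.$$
By Proposition 4, at most a fraction $2^{-n-\sqrt n}$ of the routes of shape $T$ are consistent with this coloring. This is smaller than (6).

Every route of shape $T$ has at most $p$ PD arcs and is covered by a family of Proposition 3. Using (2), we conclude that
$$\tau(n,p)\ge2^nn^{r/26-1}\ge2^nn^{(\log p)/1040-1}\ge2^nn^{(\log p)/1100}.\qquad\square$$

## 6 Conclusions

Optimal pure dynamic programs for the TSPPDL have size $2^{n+\Theta(\log^2n)}$. Up to polynomial factors, the bound inherited from the ATSP for one PD arc extends to $(\log n)^{1/3}$ PD arcs, but not to $(\log n)^{19}$.

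The result also applies to one kind of exact flow formulation. Consider an acyclic network in which each arc is labeled by at most one arc of $G$, and whose source–sink paths give exactly the routes. Proposition 1 constructs such a network with $2^{n+O(\log^2n)}$ arcs. Every such network has $2^{n+\Omega(\log^2n)}$ arcs, since its shortest path recursion is a pure dynamic program.

The lower bound is asymptotic, and we have not optimized its constants. It does not apply to algorithms that subtract or branch on cost values, such as branch-and-cut. We leave open the leading constant of the $\log^2n$ term, the exact threshold for $p$, and the case of symmetric costs.

## References

[1] R. Bellman. Dynamic programming treatment of the travelling salesman problem. *Journal of the ACM*, 9:61–63, 1962.

[2] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. In *Proceedings of STOC*, pages 67–74, 2007.

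[3] F. Carrabs, R. Cerulli, and J.-F. Cordeau. An additive branch-and-bound algorithm for the pickup and delivery traveling salesman problem with LIFO or FIFO loading. *INFOR*, 45:223–238, 2007.

[4] M. Cherkesly, G. Desaulniers, and G. Laporte. Branch-price-and-cut algorithms for the pickup and delivery problem with time windows and last-in-first-out loading. *Transportation Science*, 49:752–766, 2015.

[5] J.-F. Cordeau, M. Iori, G. Laporte, and J.J. Salazar González. A branch-and-cut algorithm for the pickup and delivery traveling salesman problem with LIFO loading. *Networks*, 55:46–59, 2010.

[6] B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith, and X. Wang. Dynamic programming for minimum Steiner trees. *Theory of Computing Systems*, 41:493–500, 2007.

[7] M. Held and R.M. Karp. A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics*, 10:196–210, 1962.

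[8] P. Hrubeš and A. Yehudayoff. On isoperimetric profiles and computational complexity. In *Proceedings of ICALP*, 2016.

[9] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29:874–897, 1982.

[10] S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*. Springer, 2023.

[11] K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.

[12] B. Komarath, A. Pandey, and C.S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778, 2020.

[13] T. Mai. Exact capacitated vehicle routing in base-two exponential time. arXiv:2611.40742, 2026.

[14] R. Raz and B. Spieker. On the "log rank"-conjecture in communication complexity. *Combinatorica*, 15:567–588, 1995.

[15] R. Sethi and J.D. Ullman. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 17:715–728, 1970.

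[16] D. Tu, S. Guo, H. Qin, W.-C. Oon, and A. Lim. The tree representation of feasible solutions for the TSP with pickup and delivery and LIFO loading. In *Proceedings of AAAI*, 2010.
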